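\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\HH{{\mathbb H}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\ind}{{\mathbb I}}
\newcommand{\bU}{{\bar U}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{S-shaped Utility Maximization with Robust VaR Constraint and Arbitrary Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize expected S-shaped utility when the drift is an unobservable process, independent of the driving noise, and a VaR constraint must hold under every prior in an arbitrary family. We assume that the risk premium is not identically zero, the value is finite, and the VaR level does not exceed the tangent point of the concave envelope of the utility. We find a critical wealth level below which the problem is infeasible, and at or above which it has exactly one optimal terminal wealth. If the family consists of the drift paths in a closed convex set, the critical level is explicit. Above it, an active robust constraint reduces to a single VaR constraint, with a unique worst-case drift and a unique Lagrange multiplier. For every VaR level beyond the tangent point we construct an example in which this reduction fails.
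\end{abstract}

\section{Introduction}

The prospect theory of \cite{KT} describes investors who avoid risk over gains and seek it over losses, which leads to S-shaped utility functions. In a complete market such a utility can be replaced by its concave envelope, see \cite{car00} and \cite{bkp}. The resulting wealth is zero in bad states, so it is natural to limit the probability of a large loss. \cite{basak01} solve the concave problem with a value at risk (VaR) constraint, \cite{dong20} solve the S-shaped problem, and \cite{li26} treat option incentives.

In practice the drift has to be learned from prices. \cite{lak95} and \cite{kz01} reduce utility maximization with an unobservable drift to a static problem under the risk-neutral measure. \cite{bor26} use this reduction for nonconcave payoffs and general priors, without a risk constraint. The starting point of our work is \cite{zdz25}, who combine S-shaped utility, a VaR constraint and partial information. They consider one stock whose drift is constant and takes two values, and a VaR level below the reference point. Their Theorem 3.1 gives a critical wealth level that separates infeasibility from the existence of a unique solution and multiplier. They ask how the problem can be solved for a general prior.

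A VaR constraint computed with the investor's own prior only bounds an average of shortfall probabilities over the possible drifts. A regulator may hold another prior, or may want the bound to hold whatever the true drift is. \cite{bc23} study this issue for concave utility and one stock whose drift takes finitely many values. They describe the solution under a second prior, assuming that the multipliers exist. They also treat a robust constraint for finitely many priors on nonnegative risk premia that are ordered by stochastic dominance, so that the worst prior is known in advance.

In this paper we allow any number of stocks, any law for the drift process and any family of regulatory priors. The drift must be independent of the noise, the investor's risk premium must not vanish identically, and the value must be finite. Let $L$ be the VaR level and $z$ the tangent point of the concave envelope, which lies above the reference point. We prove three results.
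\begin{enumerate}
\item For $L\le z$, there is a critical wealth level below which the problem is infeasible, and at or above which the optimal terminal wealth exists and is unique (Theorem \ref{thm_main}). The family of priors need not be ordered, convex or compact. The event on which the optimal wealth falls below $L$ is a convex set of observed paths.
\item For $L\le z$ and a closed convex set of drift paths, the critical level has a closed form. Above it, an active robust constraint is equivalent to one VaR constraint under one drift, and this drift and the multipliers are unique (Theorem \ref{thm_convex}).
\item For every S-shaped utility and every $L>z$, there is an example in which no such drift exists (Theorem \ref{thm_sharp}). So the range $L\le z$ in the second result is exact.
\end{enumerate}
When the family contains only the investor's prior, the first result recovers the theorem of \cite{zdz25} and answers their question (Corollary \ref{cor_one}). That case needs little beyond the known change of measure. The difficulty lies in the robust constraint, under which the optimal wealth need not be monotone in the state price density. Moreover, the worst-case drift need not be the drift of minimal norm, as it is in the robust utility problem of \cite{sch05}. Example \ref{ex} shows both effects.

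Our proofs draw on hypothesis testing. The link between success probabilities and tests is due to \cite{fl99}, and the duality for composite hypotheses follows \cite{ck01} and \cite{lsy13}. In general that duality gives a randomized test and a mixture of models. We remove the randomization by replacing a test with an interval on each line, a device from the complete class theorems of \cite{bir55} and \cite{mt67}. It applies because S-shaped utility makes the cost of a shortfall a strictly convex function of the observations. We then use the log-concavity of Gaussian measures to show that the mixture has only one atom.

Section \ref{sec_model} sets up the model, a relaxed problem and its dual. Section \ref{sec_main} states and proves the three theorems. Section \ref{sec_algo} gives a finite system of equations for constant drifts and two examples, and Section \ref{sec_conc} lists some open questions.

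\section{Model and Equivalent Problem}\label{sec_model}

There is a riskless asset with constant interest rate $r$, and there are $d$ stocks with prices
\[
dS(t)=\mathrm{diag}(S(t))\big(\mu(t)dt+\sigma dW(t)\big),\qquad 0\le t\le T,
\]
where $W$ is a $d$-dimensional Brownian motion and $\sigma$ is a constant invertible matrix. Let $\HH=L^2([0,T];\R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We assume that $\Theta=\sigma^{-1}(\mu-r\mathbf 1)$ is a random element of $\HH$, independent of $W$. We call elements of $\HH$ \emph{drifts} and Borel probability measures on $\HH$ \emph{priors}. The investor's prior $\nu$ is the law of $\Theta$, and we assume $\nu\ne\delta_0$.

Only $S$ is observed, or equivalently $Z(t)=W(t)+\int_0^t\Theta(s)ds$. Let $\P_\rho$ be the law of $Z$ when $\Theta$ has law $\rho$. We write $\P_h=\P_{\delta_h}$, $\P=\P_\nu$, and $Q=\P_0$ for Wiener measure. All these measures are equivalent.

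The vector $\pi(t)$ of amounts held in the stocks generates the wealth
\[
dX^\pi(t)=rX^\pi(t)dt+\pi(t)^\top\sigma dZ(t),\qquad X^\pi(0)=x_0>0.
\]
It is admissible if it is progressively measurable for the augmented filtration of $Z$, has square integrable paths, and $X^\pi\ge0$. We use amounts rather than proportions so that wealth can reach zero, as the optimal wealth does.

The utility is that of \cite{zdz25}. For a reference point $\theta>0$,
\[
U(x)=-U_2(\theta-x)\ \ (0\le x<\theta),\qquad U(x)=U_1(x-\theta)\ \ (x\ge\theta).
\]
The functions $U_i$ are continuous, strictly increasing and strictly concave on $[0,\infty)$, and $C^1$ on $(0,\infty)$, with $U_i(0)=0$ and $U_i'(0+)=\infty$. In addition, $U_1(\infty)=\infty$, $U_1'(\infty)=0$ and $\limsup_{x\to\infty}xU_1'(x)/U_1(x)<1$. Put $I_1=(U_1')^{-1}$ and $V_1(y)=\sup_{x\ge0}\{U_1(x)-xy\}$.

Given $L>0$, $\eps\in(0,1]$ and a nonempty family $\cR$ of priors, the problem is
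\begin{equation}\label{primal}
\left\{\begin{array}{l}
u_\cR:=\sup_{\pi}\E[U(X^\pi(T))],\\[2pt]
\text{s.t. }\ \P_\rho(X^\pi(T)\ge L)\ge1-\eps\ \text{ for all }\rho\in\cR.
\end{array}\right.
\end{equation}

\subsection{Change of measure and equivalent formulation}

For $h\in\HH$ let $Z(h)=\int_0^Th(t)^\top dZ(t)$. By the Cameron--Martin theorem and independence,
\[
e_h:=\frac{d\P_h}{dQ}=e^{Z(h)-|h|^2/2},\qquad
F_\rho:=\frac{d\P_\rho}{dQ}=\int e_h\,\rho(dh).
\]
We write $F=F_\nu$. Under $Q$, discounted wealth is a nonnegative local martingale, so $\E^Q[X^\pi(T)]\le e^{rT}x_0$. By martingale representation, every $\xi\ge0$ with $\E^Q[\xi]=e^{rT}x_0$ is a terminal wealth. Hence \eqref{primal} is equivalent to maximizing $\E^Q[FU(\xi)]$ over the \emph{feasible} claims, that is, those with
\[
\xi\ge0,\qquad \E^Q[\xi]\le e^{rT}x_0,\qquad \P_\rho(\xi<L)\le\eps\ \text{ for all }\rho\in\cR .
\]

\begin{assumption}\label{ass}
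$\E[V_1(y/F)]<\infty$ for all $y>0$.
\end{assumption}

Remark \ref{rem_ass} shows that this assumption is necessary for a finite value above the critical level, and that it holds whenever $\nu$ has bounded support.

Let $\cD$ be the closure in $Q$-probability of the convex hull of $\{F_\rho:\rho\in\cR\}$. By Fatou's lemma, $\E^Q[D]\le1$ for $D\in\cD$.

Choose an orthonormal basis $(k_j)$ of $\HH$, write $h_j=\langle h,k_j\rangle$, and order the basis so that $\nu(h_1\ne0)>0$. The variables $\zeta_j=Z(k_j)$ generate the observations up to null sets. We may therefore take the sample space to be $\R^\N$, with $Q$ the product of standard normal laws and $\P_h$ its shift by $h$. We use the jointly measurable version
\[
e_h(\zeta)=\limsup_{n\to\infty}\exp\sum_{j\le n}\big(h_j\zeta_j-h_j^2/2\big),
\]
which satisfies
\begin{equation}\label{shift}
e_h(\zeta+k)=e^{\langle h,k\rangle}e_h(\zeta),\qquad k\in\HH.
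\end{equation}

Write $\zeta=(s,\omega)$ with $s=\zeta_1$. A finite random variable $\Psi$ is \emph{convex} if it has a version that is a convex Borel function from $\R^\N$ to $(-\infty,\infty]$. We always use such a version. By Fubini's theorem and convexity, almost all its \emph{sections} $s\mapsto\Psi(s,\omega)$ are finite everywhere, hence continuous. We call $\Psi$ \emph{strictly convex} if, in addition, almost all sections are strictly convex. Such a variable has no atoms and is not essentially bounded above. An event is \emph{convex} if it equals a convex Borel set a.s.

\begin{lemma}\label{lem_conv}
(1) Every $F_\rho$ and every $D\in\cD$ is convex, and almost all sections of $F_\rho$ are positive. $F$ is strictly convex, and $F_\rho$ has no atoms if $\rho\ne\delta_0$.

(2) If $C$ is a convex event, then $h\mapsto\P_h(C)$ is continuous, log-concave, and real analytic along every line in $\HH$.
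\end{lemma}

\begin{proof}
(1) Upper limits and integrals of nonnegative convex functions are convex. This applies in turn to $e_h$, to $F_\rho$ and, along an a.s.\ convergent sequence, to $D$. By \eqref{shift},
\[
F_\rho(s,\omega)=\int e^{h_1s}e_h(0,\omega)\rho(dh).
\]
For almost every $\omega$ the measure $e_h(0,\omega)\rho(dh)$ is finite and equivalent to $\rho$. The section is therefore positive, and strictly convex if $\rho(h_1\ne0)>0$. If $\rho\ne\delta_0$, the same argument applies to some coordinate, so $F_\rho$ has no atoms.

(2) Continuity follows from $\E^Q[e_he_k]=e^{\langle h,k\rangle}$. Analyticity holds because
\begin{equation}\label{line}
\P_{h+tk}(C)=e^{-t\langle h,k\rangle-t^2|k|^2/2}\,\E_h\big[e^{tZ(k)}\ind_C\big].
\end{equation}
\cite{bor74} proves that a Gaussian measure satisfies $Q_*(tA+(1-t)B)\ge Q(A)^tQ(B)^{1-t}$ for Borel sets $A,B$ and $0<t<1$, where $Q_*$ is inner measure. Taking $A=C-h$ and $B=C-k$ gives log-concavity.
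\end{proof}

\subsection{Concavified utility and Lagrange multipliers}

Put $\bU=U-U(0)$. The function $xU'(x)-\bU(x)$ decreases strictly from $\infty$ to $-\infty$ on $(\theta,\infty)$. Its zero $z$ is the tangent point of the concave envelope. The ratio $\bU(x)/x$ increases on $(0,z]$ and decreases afterwards, with maximum $c_z=U'(z)$. In particular,
\begin{equation}\label{chord}
\bU(x)\le \frac xL\,\bU(L)\qquad\text{for }0\le x\le L\le z .
\end{equation}

Let $c=\sup_{x>L}(U(x)-U(L))/(x-L)>0$, which is infinite only if $L=\theta$. Define
\[
J(\eta)=\theta+I_1(\eta)\ \ (0<\eta<c),\qquad J(\eta)=L\ \ (\eta\ge c).
\]
Then $J(\eta)$ maximizes $U(x)-\eta x$ over $x\ge L$, uniquely if $\eta\ne c$. Indeed, for $\eta\ge c$ the point $L$ is a maximizer, and the only one if $\eta>c$. For $\eta<c$ a maximizer exceeds $L$. It cannot lie in $(L,\theta]$, by strict convexity and $U_1'(0+)=\infty$, so it solves the first order condition. The function $J$ is nonincreasing and continuous except possibly at $c$, with $J(0+)=\infty$ and $J(\infty)=L$.

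For $y>0$ and $f\ge0$ define
\[
\psi_y(f)=\sup_{x\ge L}\{f\bU(x)-yx\},\qquad \Psi_y=\psi_y(F).
\]
Since $\psi_y$ is convex and strictly increasing, $\Psi_y$ is strictly convex. We also have
\begin{equation}\label{bounds}
\begin{gathered}
\bU(L)F-yL\le\Psi_y\le F\big(U_2(\theta)+V_1(y/F)\big),\\
\tfrac y2J(y/F)\le\Psi_{y/2}-\Psi_y .
\end{gathered}
\end{equation}
Under Assumption \ref{ass}, both $\Psi_y$ and $J(y/F)$ are therefore in $L^1(Q)$. They are also continuous in $y$ as elements of $L^1(Q)$. This follows from dominated convergence, because both are monotone in $y$ and $F$ has no atoms.

Let $L\le z$, $\lambda\ge0$ and $D\in\cD$. By \eqref{chord}, the Lagrangian $F\bU(x)+\lambda D\ind_{\{x\ge L\}}-yx$ is maximized over $x\ge0$ by
\begin{equation}\label{cand}
\xi(y,\lambda,D)=J(y/F)\ind_{C^c},\qquad C=C(y,\lambda,D):=\{\Psi_y+\lambda D<0\}.
\end{equation}
The event $C$ is convex. We call $(y,\lambda,D)$ a \emph{Lagrange multiplier} if
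\begin{equation}\label{kkt}
\begin{gathered}
\E^Q[\xi(y,\lambda,D)]=e^{rT}x_0,\qquad \sup_{\rho\in\cR}\P_\rho(C)\le\eps,\\
\lambda\big(\E^Q[D\ind_C]-\eps\big)=0 .
\end{gathered}
\end{equation}

\subsection{Relaxed problem and its dual}

We relax the indicator of the shortfall event to a member of
\[
\cT=\{\varphi:\ 0\le\varphi\le1,\ \E^Q[F_\rho\varphi]\le\eps\text{ for all }\rho\in\cR\}.
\]
This set is nonempty, convex, and compact and metrizable in the weak$^*$ topology of $L^\infty(Q)$. Let
\[
q=\max_{\varphi\in\cT}\E^Q[\varphi],\qquad \cT_q=\{\varphi\in\cT:\E^Q[\varphi]=q\}.
\]
We write $\gamma$ for the standard normal law and $\cN$ for its distribution function.

\begin{lemma}\label{lem_pure}
Let $\Psi\in L^1(Q)$ be strictly convex. On each of the sets $\cT$ and $\cT_q$, the map $\varphi\mapsto\E^Q[\Psi\varphi]$ has a unique minimizer, and this minimizer is an indicator.
\end{lemma}

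\begin{proof}
Minimizers exist by compactness. Let $\varphi$ be one. For fixed $\omega$ we construct an interval $A_\omega$ such that
\begin{equation}\label{moments}
\int_{A_\omega}d\gamma=\int\varphi(s,\omega)\gamma(ds)=:m,\qquad
\int_{A_\omega}s\,\gamma(ds)=\int s\,\varphi(s,\omega)\gamma(ds).
\end{equation}
If $m$ is $0$ or $1$, take $\emptyset$ or $\R$. Otherwise consider the intervals $(\cN^{-1}(t),\cN^{-1}(t+m))$ for $0\le t\le1-m$. Their first moment $\int_t^{t+m}\cN^{-1}(v)dv$ is continuous and strictly increasing in $t$. The two half-lines, $t=0$ and $t=1-m$, uniquely minimize and maximize the first moment among $[0,1]$-valued functions of mass $m$. So exactly one $t$ gives \eqref{moments}, and it depends measurably on $\omega$. Moreover, $\varphi(\cdot,\omega)=\ind_{A_\omega}$ a.e.\ unless $A_\omega$ is a nonempty bounded interval.

Suppose $A_\omega=(a,b)$ is such an interval. Let $g$ be convex and $\gamma$-integrable, and let $\ell$ be the affine function that agrees with $g$ at $a$ and $b$. By \eqref{moments},
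\[
\int g\,\big(\varphi(\cdot,\omega)-\ind_{A_\omega}\big)d\gamma=\int(g-\ell)\big(\varphi(\cdot,\omega)-\ind_{A_\omega}\big)d\gamma\ge0,
\]
because both factors are nonpositive on $(a,b)$ and nonnegative outside. If $g$ is strictly convex, equality forces $\varphi(\cdot,\omega)=\ind_{A_\omega}$ a.e.

Let $A=\{(s,\omega):s\in A_\omega\}$, so that $Q(A)=\E^Q[\varphi]$. Applying the inequality to the sections of each $F_\rho$ gives $\ind_A\in\cT$. Applying it to the sections of $\Psi$, and using minimality, gives $\varphi=\ind_A$. Finally, the average of two minimizers is a minimizer, hence an indicator, so the two coincide.
\end{proof}

The next lemma is a form of the generalized Neyman--Pearson lemma of \cite{ck01} and \cite{lsy13}. We include the short proof.

\begin{lemma}\label{lem_dual}
For every $\Psi\in L^1(Q)$,
\begin{equation}\label{duality}
\min_{\varphi\in\cT}\E^Q[\Psi\varphi]=\max_{\lambda\ge0,\,D\in\cD}\big\{-\E^Q[(\Psi+\lambda D)^-]-\lambda\eps\big\}.
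\end{equation}
If $\Psi$ is strictly convex, then $\varphi\in\cT$ and $(\lambda,D)$ are both optimal if and only if $\varphi=\ind_{\{\Psi+\lambda D<0\}}$ and $\lambda(\E^Q[D\varphi]-\eps)=0$.
\end{lemma}

\begin{proof}
For $\varphi\in\cT$ and $D\in\cD$, Fatou's lemma gives $\E^Q[D\varphi]\le\eps$. Hence
\begin{equation}\label{weak}
\E^Q[\Psi\varphi]\ge\E^Q[(\Psi+\lambda D)\varphi]-\lambda\eps\ge-\E^Q[(\Psi+\lambda D)^-]-\lambda\eps .
\end{equation}
Let $\mathcal G\subset L^1(Q)$ be the convex cone generated by the $F_\rho$, $\rho\in\cR$. The function $\E^Q[(\Psi+G)\varphi]-\eps\E^Q[G]$ is affine and continuous in each of $G\in\mathcal G$ and $\varphi$, where $\varphi$ ranges over the weak$^*$ compact set $\{0\le\varphi\le1\}$. By the minimax theorem of \cite{sion58}, the left side of \eqref{duality} is the supremum over $\mathcal G$ of the concave function
\[
G\mapsto-\E^Q[(\Psi+G)^-]-\eps\E^Q[G].
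\]
A maximizing sequence $G_n$ is bounded in $L^1$ because $\eps>0$. By \cite{kom67}, the Ces\`aro means of a subsequence converge a.s., and by concavity they still form a maximizing sequence. So we may assume $G_n\to G$ a.s.\ and $\E^Q[G_n]\to\lambda$. If $\lambda>0$, then $D=G/\lambda\in\cD$. If $\lambda=0$, then $G=0$ and we take any $D$. Since $(\Psi+G_n)^-\le\Psi^-$, the pair $(\lambda,D)$ attains the supremum.

Optimality of both sides now means equality throughout \eqref{weak}. If $\Psi$ is strictly convex, so is $\Psi+\lambda D$, and $\{\Psi+\lambda D=0\}$ is a null set. This gives the last statement.
\end{proof}

\section{Main Results}\label{sec_main}

\subsection{Arbitrary families of priors}

By Lemma \ref{lem_pure}, $\E^Q[F\varphi]$ has a unique minimizer on $\cT_q$, which we denote by $\ind_{C_\infty}$.

\begin{theorem}\label{thm_main}
Let $L\le z$, let Assumption \ref{ass} hold, and let $\cR$ be any nonempty family of priors. Define
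\begin{equation}\label{xhat}
\hat x:=Le^{-rT}(1-q)=Le^{-rT}\max_{\lambda\ge0,\,D\in\cD}\big\{\E^Q[\min(1,\lambda D)]-\lambda\eps\big\}.
\end{equation}
\begin{enumerate}
\item If $x_0>\hat x$, then problem \eqref{primal} has a finite value and a unique optimal terminal wealth $\xi^*$. A Lagrange multiplier exists, and every multiplier satisfies $\xi(y,\lambda,D)=\xi^*$. All multipliers have the same $y$, and two multipliers with the same $D=F_\rho$ have the same $\lambda$.
\item If $x_0=\hat x$, then the unique optimal terminal wealth is $\xi^*=L\ind_{C_\infty^c}$.
\item If $x_0<\hat x$, then problem \eqref{primal} is infeasible.
\end{enumerate}
In cases 1 and 2, the event $\{\xi^*<L\}$ is convex and $\xi^*=0$ on it.
\end{theorem}

\begin{proof}
The two expressions in \eqref{xhat} agree by \eqref{duality} with $\Psi=-1$. For a feasible claim $\xi$ put $\varphi_\xi=(1-\xi/L)^+$. Then $\varphi_\xi\le\ind_{\{\xi<L\}}$, so $\varphi_\xi\in\cT$.

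\emph{Step 1: the cases $x_0\le\hat x$.} Since $\xi\ge\min(\xi,L)=L(1-\varphi_\xi)$, every feasible claim has $\E^Q[\xi]\ge L(1-q)$. This proves part 3. If $x_0=\hat x$, we must have $\xi=L(1-\varphi_\xi)$ and $\varphi_\xi\in\cT_q$. By \eqref{chord},
\[
\E[\bU(\xi)]\le\bU(L)\,\E^Q[F(1-\varphi_\xi)]\le\bU(L)\,\P(C_\infty^c).
\]
The second inequality is strict unless $\varphi_\xi=\ind_{C_\infty}$. The claim $L\ind_{C_\infty^c}$ is feasible and attains the bound, which proves part 2.

\emph{Step 2: verification.} For $y>0$, let $\ind_{C_y}$ be the minimizer of $\E^Q[\Psi_y\varphi]$ on $\cT$. By Lemma \ref{lem_dual}, $C_y=C(y,\lambda,D)$ for some $(\lambda,D)$ satisfying the last two conditions in \eqref{kkt}. In particular, $C_y$ is convex and contained in $\{\Psi_y<0\}$. Put
\[
\xi_y=J(y/F)\ind_{C_y^c},\qquad b(y)=\E^Q[\xi_y].
\]
Every feasible $\xi$ satisfies
\begin{equation}\label{pointwise}
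F\bU(\xi)-y\xi\le\Psi_y(1-\varphi_\xi).
\end{equation}
On $\{\xi\ge L\}$ this is the definition of $\Psi_y$. On $\{\xi<L\}$, by \eqref{chord}, the left side is at most $(\xi/L)(F\bU(L)-yL)\le(\xi/L)\Psi_y$.

Suppose that $b(y)=e^{rT}x_0$. Then $\xi_y$ is feasible, and
\begin{align*}
\E[\bU(\xi)]&\le y\,b(y)+\E^Q[\Psi_y(1-\varphi_\xi)]\\
&\le y\,b(y)+\E^Q[\Psi_y\ind_{C_y^c}]=\E[\bU(\xi_y)]<\infty .
\end{align*}
Equality forces $\varphi_\xi=\ind_{C_y}$ and equality in \eqref{pointwise}. Thus $\xi=0$ on $C_y$, and $\xi=J(y/F)$ on $C_y^c$ because $Q(y/F=c)=0$. So $\xi_y$ is the unique optimal claim, and $(y,\lambda,D)$ is a multiplier. Conversely, any multiplier has $C(y,\lambda,D)=C_y$ by Lemma \ref{lem_dual}, so it yields the optimal claim.

\emph{Step 3: the budget equation.} Let $y_n\to y\in(0,\infty)$. Since $\Psi_{y_n}\to\Psi_y$ in $L^1(Q)$, every weak$^*$ limit point of $\ind_{C_{y_n}}$ minimizes $\E^Q[\Psi_y\varphi]$ on $\cT$, and so equals $\ind_{C_y}$. Indicators that converge weak$^*$ to an indicator converge in probability. Together with the $L^1$ continuity of $J(y/F)$, this shows that $b$ is continuous.

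By \eqref{bounds} and $C_y\subset\{\Psi_y<0\}$,
\[
b(y)\ge\E^Q\big[J(y/F)\ind_{\{\bU(L)F\ge yL\}}\big]\to\infty\qquad\text{as }y\downarrow0.
\]
As $y\uparrow\infty$, the variable $\chi_y:=\Psi_y+yL$ decreases to $\bU(L)F$ and $J(y/F)$ decreases to $L$, both in $L^1(Q)$. Comparing $C_y$ with $C_\infty$ gives
\[
\E^Q[\chi_y\ind_{C_y}]+yL\big(q-Q(C_y)\big)\le\E^Q[\chi_y\ind_{C_\infty}].
\]
Both terms on the left are nonnegative and the right side stays bounded. Hence $Q(C_y)\to q$ and $b(y)\to L(1-q)$. It follows that $b(y)=e^{rT}x_0$ has a solution whenever $x_0>\hat x$.

The same inequality shows that every weak$^*$ limit point of $\ind_{C_y}$, as $y\to\infty$, minimizes $\E^Q[F\varphi]$ on $\cT_q$. So $\ind_{C_y}\to\ind_{C_\infty}$ in probability. Then $C_\infty$ is a.s.\ the lower limit of a sequence of convex sets, and is convex.

\emph{Step 4: uniqueness of $y$ and $\lambda$.} For any multiplier, $\xi^*=\theta+I_1(y/F)$ wherever $F$ is large enough. Since $F$ is not essentially bounded, this determines $y$.

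Suppose $(y,\lambda,F_\rho)$ and $(y,\lambda',F_\rho)$ are multipliers with $\lambda<\lambda'$. They define the same event $C$, and $\P_\rho(C)=\eps>0$ because $\lambda'>0$. For a set of $\omega$ of positive measure, the section of $\Psi_y+\lambda'F_\rho$ takes a negative value. Being strictly convex, it has a zero next to an interval on which it is positive. At that zero, $\Psi_y+\lambda F_\rho<0$. The two sections thus have opposite signs on an interval, which contradicts the equality of the two events.
\end{proof}

We call the constraint \emph{active} if it is violated by the unconstrained optimum $\xi^0$, which is the solution for $\eps=1$. A multiplier with $\lambda=0$ is also a multiplier for $\eps=1$. Hence every multiplier of an active constraint has $\lambda>0$.

\begin{corollary}\label{cor_one}
In Theorem \ref{thm_main}, let $\eps<1$ and $\cR=\{\rho\}$ with $\rho\ne\delta_0$. Choose $f_\eps>0$ with $\P_\rho(F_\rho<f_\eps)=\eps$. Then
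\[
\hat x=Le^{-rT}Q(F_\rho\ge f_\eps).
\]
For $x_0=\hat x$ the only feasible claim is $L\ind_{\{F_\rho\ge f_\eps\}}$. For $x_0>\hat x$ the pair $(y,\lambda)$ is unique, and if $\rho=\nu$ then
\[
\xi^*=J(y/F)\,\ind_{\{F\ge\min(f_\eps,\,y/c_z)\}},\qquad \lambda=\psi_y(f_\eps)^-/f_\eps .
\]
\end{corollary}

\begin{proof}
Since $F_\rho$ has no atoms, $f_\eps$ exists, and the Neyman--Pearson lemma gives $\cT_q=\{\ind_{\{F_\rho<f_\eps\}}\}$. The statements on $\hat x$ follow from Step 1 above. Uniqueness of $(y,\lambda)$ follows from $\cD=\{F_\rho\}$. Now let $\rho=\nu$. As $z\ge L$, the zero of $\psi_y$ is $y/c_z$. With the stated $\lambda$, the strictly increasing function $\psi_y(f)+\lambda f$ vanishes at $\min(f_\eps,y/c_z)$. So the last two conditions in \eqref{kkt} hold, and Lemma \ref{lem_dual} identifies $C_y$.
\end{proof}

For $d=1$, $L<\theta$ and $\rho=\nu$ carried by two constants, this is Theorem 3.1 of \cite{zdz25}, whose state price density $(1+\phi)H(T)$ is $e^{-rT}/F$. The corollary covers every prior $\nu\neq\delta_0$ satisfying Assumption \ref{ass}, including all finite state hidden Markov drifts independent of $W$.

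\begin{remark}\label{rem_ass}
By Lemma 6.3 of \cite{ks99}, the elasticity condition gives $p,y_0>0$ such that $V_1(ty)\le t^{-p}V_1(y)$ for $0<t<1$ and $0<y\le y_0$. So Assumption \ref{ass} holds for all $y$ once it holds for one. It also holds if $\nu$ has bounded support, since $F$ then has moments of all orders.

Conversely, suppose $u_\cR<\infty$ for some $x_0>\hat x$, and put $\delta=e^{rT}(x_0-\hat x)$. If $\xi\ge0$ and $\E^Q[\xi]\le\delta$, then $L\ind_{C_\infty^c}+\xi$ is feasible. Since $U(x)\ge U_1(x)-U_1(\theta)-U_2(\theta)$, there is $m>0$ with $\E[U_1(\xi)]\le m$ for all such $\xi$. By concavity, $\E[U_1(\xi)]\le m+y\E^Q[\xi]$ for every bounded $\xi\ge0$, where $y=m/\delta$. Taking $\xi=\min(I_1(y/F),n)$ and letting $n\to\infty$ gives $\E[V_1(y/F)]\le m$. Hence Assumption \ref{ass} holds.
\end{remark}

\begin{remark}\label{rem_active}
The claim $\xi^0$ does not depend on $L$, so it takes values in $\{0\}\cup[z,\infty)$. If it satisfies the VaR constraint, then $\E^Q[\xi^0]\ge z(1-q)$. The constraint is therefore active whenever $\hat x<x_0<(z/L)\hat x$. In the excluded case $\eps=0$ we have $\cT=\{0\}$, and Steps 1 to 3 with $C_y=\emptyset$ give $\hat x=Le^{-rT}$ and $\xi^*=J(y/F)$ for $x_0>\hat x$.
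\end{remark}

\subsection{Convex sets of drifts}

Now let $\cR=\{\delta_h:h\in K\}$ for a set $K\subset\HH$. The constraint says that the shortfall probability is at most $\eps$ whichever path in $K$ is the true drift. We write $u_K$ for the value, and $u_h$ when $K=\{h\}$. For closed convex $K$, let $\Pi_K$ be the metric projection onto $K$ and $h_K=\Pi_K(0)$. For $h\ne0$ put
\[
A(h)=\{Z(h)\ge|h|^2+|h|\,\cN^{-1}(\eps)\}.
\]

\begin{theorem}\label{thm_convex}
Let $L\le z$ and $\eps<1$, let Assumption \ref{ass} hold, and let $K\subset\HH$ be nonempty, closed and convex.
\begin{enumerate}
\item The critical wealth level is
\[
\hat x=Le^{-rT}\cN\big(\cN^{-1}(1-\eps)-|h_K|\big).
\]
If $0\notin K$ and $x_0=\hat x$, the only feasible claim is $L\ind_{A(h_K)}$.
\item If $x_0>\hat x$ and the constraint is active, there is exactly one triple $(y,\lambda,h^*)\in(0,\infty)^2\times K$ such that $(y,\lambda,e_{h^*})$ is a Lagrange multiplier. It is the only solution in $(0,\infty)^2\times K$ of
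\begin{equation}\label{system}
\E^Q[\xi(y,\lambda,e_h)]=e^{rT}x_0,\qquad \P_h(C)=\eps,\qquad h=\Pi_K(m),
\end{equation}
where $C=C(y,\lambda,e_h)$ and $m\in\HH$ is defined by $\langle m,k\rangle=\E_h[Z(k)\,|\,C]$ for all $k\in\HH$.
\item Under the hypotheses of part 2, the problems for $K$ and for $\{h^*\}$ have the same optimal terminal wealth, and
\[
u_K=u_{h^*}<u_h\qquad\text{for all }h\in K\setminus\{h^*\}.
\]
\end{enumerate}
\end{theorem}

The last equation in \eqref{system} says that the worst-case drift is the point of $K$ nearest to the mean observed drift given a shortfall.

\begin{proof}
\emph{Step 1: the critical level.} If $0\in K$, then $q\le\eps$, and $\varphi\equiv\eps$ shows that $q=\eps$. Suppose $0\notin K$. By the Neyman--Pearson lemma, the indicator of $A(h_K)^c$ is the unique maximizer of $\E^Q[\varphi]$ under the single constraint for $h_K$. It belongs to $\cT$, because $\langle h,h_K\rangle\ge|h_K|^2$ for $h\in K$. It is therefore the only element of $\cT_q$. Computing $Q(A(h_K))$ gives part 1.

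From now on $x_0>\hat x$ and the constraint is active. The critical level of a subset of $K$ is at most $\hat x$, so Theorem \ref{thm_main} applies to every nonempty subset.

\emph{Step 2: if $(y,\lambda,F_\rho)$ is a multiplier with $\lambda>0$ and $\rho(K)=1$, then $\rho$ is a point mass.} Let $C=C(y,\lambda,F_\rho)$ and $p(h)=\P_h(C)$. By \eqref{kkt}, $p\le\eps$ on $K$ and $\int p\,d\rho=\eps$. By continuity, $p=\eps$ on the support of $\rho$.

Suppose the support contains two points $h'\ne h''$. The segment between them lies in $K$, and $p$ is log-concave by Lemma \ref{lem_conv}, so $p=\eps$ on the segment. By analyticity, $p=\eps$ on the whole line through $h'$ and $h''$.

The numbers $\langle h',h''-h'\rangle$ and $\langle h'',h''-h'\rangle$ differ, so one of them is nonzero. Hence one of $k=\pm(h''-h')$ satisfies $\rho(\{h:\langle h,k\rangle>0\})>0$. Since $\Psi_y\ge-yL$, we have $C\subset\{\lambda F_\rho<yL\}$. By \eqref{shift},
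\[
\eps=p(h'+tk)\le\P_{h'}\Big(\lambda\int e^{t\langle h,k\rangle}e_h\,\rho(dh)<yL\Big).
\]
As $t\to\infty$, the integral tends to infinity a.s., so the right side tends to $0$. This is a contradiction.

\emph{Step 3: existence for bounded $K$.} Take a multiplier $(y,\lambda,D)$, for which $\lambda>0$. There are priors $\rho_n$ on $K$ with $F_{\rho_n}\to D$ in probability. The convergence also holds in $L^1(Q)$, because $F_{\rho_n}$ is bounded in $L^2(Q)$. In the weak topology $K$ is compact and metrizable, so we may assume that $\rho_n$ converges to a prior $\rho$ on $K$ against weakly continuous functions. For each $l$,
\[
\E^Q[F_{\rho_n}\,|\,\zeta_1,\dots,\zeta_l]=\int\exp\Big(\sum_{j\le l}(h_j\zeta_j-h_j^2/2)\Big)\rho_n(dh),
\]
and the integrand is weakly continuous in $h$. So $D$ and $F_\rho$ have the same conditional expectation for every $l$, and $D=F_\rho$. By Step 2, $D=e_{h^*}$ for some $h^*\in K$. The triple is also a multiplier for $\{h^*\}$. The two problems therefore have the same solution, and $u_K=u_{h^*}$.

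\emph{Step 4: existence for unbounded $K$.} Choose $h^0\in K$ with $\P_{h^0}(\xi^0<L)>\eps$. Since $\xi^0$ is the unique unconstrained optimum and $u_{h^0}$ is attained, $u_{h^0}<\E[U(\xi^0)]$. By monotone convergence there is $t\in(0,1)$ with $u_{h^0}<\E[U(t\xi^0)]$.

As $|h|\to\infty$ we have $Q(A(h))\to0$. So there is $R>|h^0|$ such that $t\xi^0+L\ind_{A(h)}$ is feasible for $\{h\}$ whenever $|h|\ge R$. Hence $u_h>u_{h^0}$ for $|h|\ge R$.

Apply Step 3 to $K_R=K\cap\{|h|\le R\}$, whose constraint is active because it contains $h^0$. We obtain $(y,\lambda,h^*)$ with $u_{h^*}=u_{K_R}\le u_{h^0}$, and thus $|h^*|<R$. Then $h^*$ is a local maximizer on $K$ of the log-concave function $h\mapsto\P_h(C(y,\lambda,e_{h^*}))$, with value $\eps$. It is therefore a global maximizer on $K$. So $(y,\lambda,e_{h^*})$ is a multiplier for $K$, and also for $\{h^*\}$.

\emph{Step 5: uniqueness.} Let $(y,\lambda,e_h)$ and $(y',\lambda',e_{h'})$ be multipliers with $h,h'\in K$. By Theorem \ref{thm_main}, $y=y'$ and both define the same event $C$. Put $\rho=(\lambda\delta_h+\lambda'\delta_{h'})/(\lambda+\lambda')$. Then $(y,(\lambda+\lambda')/2,F_\rho)$ also defines $C$ and satisfies \eqref{kkt}. Step 2 gives $h=h'$, and Theorem \ref{thm_main} gives $\lambda=\lambda'$.

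Clearly $u_h\ge u_K$ for $h\in K$. If equality holds, then $\xi^*$ is the solution for $\{h\}$. The multiplier for $\{h\}$ is then a multiplier for $K$, so $h=h^*$. This proves part 3.

Finally, a triple in $(0,\infty)^2\times K$ gives a multiplier if and only if the first two equations in \eqref{system} hold and $h$ maximizes $k\mapsto\P_k(C)$ on $K$. The element $m$ exists by the Riesz representation theorem. By \eqref{line}, the derivative of $\log\P_{h+tk}(C)$ at $t=0$ is $\langle m-h,k\rangle$. By concavity, $h$ is a maximizer if and only if $\langle m-h,k-h\rangle\le0$ for all $k\in K$. This means $h=\Pi_K(m)$.
\end{proof}

\subsection{VaR levels beyond the tangent point}

\begin{theorem}\label{thm_sharp}
Let $d=1$, let $U$ be any utility as in Section \ref{sec_model}, and let $L>z$. There are a prior $\nu$ carried by one nonzero constant drift, a compact interval $K$ of constant drifts, $\eps\in(0,1)$ and $x_0>0$ with the following properties. The problem is feasible for some initial wealth below $x_0$. At $x_0$ it has an optimal terminal wealth whose shortfall event is not convex, and
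\[
u_K<u_h\qquad\text{for every }h\in K .
\]
\end{theorem}

\begin{proof}
Take $k_1=T^{-1/2}$, so that $s=Z(T)/\sqrt T$. Identify a constant drift with its first coordinate $h\in\R$, so that $e_h=e^{hs-h^2/2}$.

\emph{Step 1: a set with a gap.} Define the continuous function
\[
\Delta(\tau)=\max_{0\le x\le L}\{e^\tau\bU(x)-c_zx\}-\max_{x\ge L}\{e^\tau\bU(x)-c_zx\}.
\]
It is at most $c_zL$, and it is negative for large $\tau$. Since $U'(L)<c_z$, the second maximum is attained at $L$ for $\tau$ near $0$. Trying $x=0$ and $x=z$ in the first maximum gives, near $0$,
\[
\Delta(\tau)\ge c_zL-e^\tau\bU(L)+(e^\tau-1)^+\bU(z).
\]
Equality holds at $\tau=0$, where $\Delta(0)=c_zL-\bU(L)>0$. Choose $\beta_1,\beta_2$ with
\[
0<\frac{\bU(L)-\bU(z)}{\Delta(0)}<\beta_1<\beta_2<\frac{\bU(L)}{\Delta(0)},
\]
and put $M(\tau)=(e^{-\beta_1\tau}+e^{-\beta_2\tau})/2$. Comparing one-sided derivatives of the lower bound with $\Delta(0)M'(0)$ shows that $\Delta/M$ has a strict local minimum at $0$. Fix $\kappa$ slightly larger than $\Delta(0)$. The set $B=\{\Delta>\kappa M\}$ is then open and bounded, has points on both sides of $0$, and misses a neighbourhood of $0$. Let $(\tau_-,\tau_+)$ be the largest open interval around $0$ that is disjoint from $B$.

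\emph{Step 2: the data.} For $a>0$ put $p_a(v)=\gamma(B/a-v)$. The normal density is strictly convex outside $[-1,1]$, so $p_a$ is strictly convex on $(\tau_-/a+1,\tau_+/a-1)$. Since $B$ is open, Gaussian tail estimates give
\[
a^2\log p_a(\tau/a)\to-\tfrac12\,\mathrm{dist}(\tau,B)^2\qquad\text{as }a\downarrow0 .
\]
Let $\tau_1<\tau_2<\tau_3$ divide $[\tau_-,\tau_+]$ into four equal parts, and put $\eta=a(\beta_2-\beta_1)$. Fix $a$ so small that $p_a$ is convex on $[\tau_1/a-\eta,\tau_3/a+\eta]$ and
\[
p_a(\tau_2/a)<\min\{p_a(\tau_1/a),p_a(\tau_3/a)\}.
\]
Then $p_a(v+\eta)-p_a(v)$ is negative at $v=\tau_1/a-\eta$ and positive at $v=\tau_3/a$. Let $v$ be a zero between these points, and set
\[
\eps=p_a(v),\quad \nu=\delta_a,\quad K=[-a\beta_2,-a\beta_1],\quad s_0=-a\beta_2-v .
\]
Regard $\tau=a(s-s_0)$ as a random variable. For $h\in K$, convexity gives $\P_h(\tau\in B)=p_a(h-s_0)\le\eps$, with equality at both ends of $K$.

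We have $F=F_0e^\tau$ for a constant $F_0>0$. Put $y=F_0c_z$ and $G=F_0\kappa M(\tau)$. Then $G$ is a positive combination of the densities $e_h$ at the two ends of $K$. If $\tau\notin B$, let $\xi^*=J(y/F)$. If $\tau\in B$, let $\xi^*$ be the smallest maximizer in the first term of $\Delta(\tau)$, which is below $L$ because $\Delta(\tau)>0$. Then $\{\xi^*<L\}=\{\tau\in B\}$, which is not convex, and $\xi^*$ maximizes
\[
F\bU(x)+G\ind_{\{x\ge L\}}-yx
\]
pointwise. Set $x_0=e^{-rT}\E^Q[\xi^*]$, which is finite by \eqref{bounds} and Remark \ref{rem_ass}. The claim $\xi^*$ is feasible, and the budget and both endpoint constraints hold with equality. Taking expectations of the Lagrangian shows that $\xi^*$ is optimal for $K$. Since $\xi^*>L$ for large $s$, the claim $L\ind_{\{\xi^*\ge L\}}$ meets the VaR constraint at a smaller cost.

\emph{Step 3: no single drift suffices.} Suppose $u_h=u_K$ for some $h\in K$, so that $\xi^*$ is optimal for $\{h\}$. Consider the vectors
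\[
\big(\E[\bU(\xi)],\,-\E^Q[\xi],\,\P_h(\xi\ge L)\big)
\]
for all claims $\xi\ge0$ with finite entries. They form a convex set. Indeed, two claims can be pasted along any event, and the range of an atomless vector measure is convex by Lyapunov's theorem. No vector in this set exceeds that of $\xi^*$ in all three coordinates. By separation, $\xi^*$ maximizes a nonzero combination of the coordinates with weights $\alpha,y',\lambda'\ge0$. Pasting $\xi^*$ with rational constants shows that, a.s., it maximizes the right-continuous function
\[
x\mapsto\alpha F\bU(x)-y'x+\lambda'e_h\ind_{\{x\ge L\}} .
\]
If $\alpha=0$, then the event $\{\xi^*>L\}$ forces $y'=0$, and the event $\{\xi^*<L\}$ forces $\lambda'=0$. So we may take $\alpha=1$. The first order condition on $\{\xi^*>L\}$ gives $y'=y$.

Write $\lambda'e_h=F_0\kappa'e^{h\tau/a}$ with $\kappa'\ge0$. Pointwise optimality gives $\kappa'e^{h\tau/a}\le\Delta(\tau)$ a.e.\ on $B$, and the reverse inequality a.e.\ off $B$. Each of the four distinct points $\inf B$, $\tau_-$, $\tau_+$, $\sup B$ is a boundary point of the open set $B$ and an endpoint of an interval disjoint from $B$. By continuity,
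\[
\kappa'e^{h\tau/a}=\Delta(\tau)=\kappa M(\tau)
\]
at all four points. But $M(\tau)e^{-h\tau/a}$ is strictly convex, so it takes any value at most twice. This contradiction proves the theorem.
\end{proof}

\section{Algorithm and Examples}\label{sec_algo}

Throughout this section $L\le z$, $\eps<1$ and Assumption \ref{ass} holds. Suppose that $\Theta$ is constant in time, so that $\nu$ is a law on $\R^d$. Then
\[
F=\int_{\R^d}\exp\big(\vartheta^\top Z(T)-\tfrac12\vartheta^\top\vartheta\,T\big)\nu(d\vartheta).
\]
The expectations in Corollary \ref{cor_one}, for a prior $\rho$ on constants, become $d$-dimensional Gaussian integrals.

Let $K$ consist of the constant drifts in a nonempty closed convex set $K_0\subset\R^d$. Theorem \ref{thm_convex} reduces the robust problem to the following steps.
\begin{itemize}
\item[Step 0] Compute $\hat x$ with $|h_K|=\sqrt T\,\mathrm{dist}(0,K_0)$. If $x_0\le\hat x$, use parts 2 and 3 of Theorem \ref{thm_main}.
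\item[Step 1] Solve the budget equation for $\xi^0=J(y/F)\ind_{\{F\ge y/c_z\}}$. If $\xi^0$ meets the constraint, it is optimal.
\item[Step 2] Otherwise solve the $d+2$ equations
\[
\E^Q[\xi(y,\lambda,e_\vartheta)]=e^{rT}x_0,\quad \P_\vartheta(C)=\eps,\quad \vartheta=\Pi_{K_0}\big(\E_\vartheta[Z(T)\,|\,C]/T\big),
\]
with $C=C(y,\lambda,e_\vartheta)$. They have exactly one solution $(y,\lambda,\vartheta^*)$ with $y,\lambda>0$, and $\xi^*=\xi(y,\lambda,e_{\vartheta^*})$.
\end{itemize}
In Steps 1 and 2 the solution has the form $\xi^*=g(Z(T))$. The optimal wealth is $w(t,Z(t))$, where
\[
w(t,v)=e^{-r(T-t)}\E^Q[g(v+Z(T)-Z(t))].
\]
By It\^o's formula, $\pi^*(t)=(\sigma^\top)^{-1}\nabla_vw(t,Z(t))$ for $0<t<T$. The law of $Z(T)$ under $\P_h$ depends only on the time average of $h$. So the same claim is optimal when the constraint is imposed for all time-varying drifts with values in $K_0$.

\begin{example}\label{ex}
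Let $d=1$, $\Theta\equiv a>0$ and $K_0=\R$, so that the constraint must hold for every drift. Then $\hat x=(1-\eps)Le^{-rT}$. Let $x_0>\hat x$. The claim $\xi^0$ vanishes on a half-line of values of $Z(T)$, whose probability has supremum $1$ over $K_0$. The constraint is therefore active, and the optimal shortfall event is a bounded interval. Its probability is largest when the mean of $Z(T)$ is its centre, so
\[
\{\xi^*<L\}=\Big\{|Z(T)-\vartheta^*T|<\sqrt T\,\cN^{-1}\big(\tfrac{1+\eps}2\big)\Big\}.
\]
If $\vartheta^*\ge0$, then $\Psi_y+\lambda e_{\vartheta^*}$ would be increasing in $Z(T)$ and the interval would be unbounded. Hence $\vartheta^*<0$, although the drift of minimal norm is $0$. The optimal wealth is at least $L$ when the stock price is very low, zero on an intermediate range, and at least $L$ above that range.
\end{example}

\begin{example}
Convexity of $K$ cannot be dropped from Theorem \ref{thm_convex}. Let $d=1$, $a>0$, $\nu=(\delta_a+\delta_{-a})/2$, $K=\{a,-a\}$ and $L<z$. Take $\hat x<x_0<(z/L)\hat x$, so that the constraint is active by Remark \ref{rem_active}. By uniqueness, $\xi^*$ is invariant under $Z\mapsto-Z$. If $u_K=u_a$, its shortfall event would be $\{\Psi_y+\lambda e_a<0\}$ with $\lambda>0$. This would be a nonempty bounded symmetric interval of values of $Z(T)$. Since $\Psi_y$ is even, $e_a$ would take the same value at both endpoints, which is impossible. Hence $u_K<u_a=u_{-a}$.
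\end{example}

\section{Conclusions}\label{sec_conc}

For VaR levels up to the tangent point and problems with finite value, the critical wealth theorem of \cite{zdz25} extends to every nontrivial law of a drift process independent of the noise, and to every family of regulatory priors. For a closed convex set of drifts, an active constraint above the critical level is determined by one worst-case drift. This reduction can fail for any higher VaR level.

Several questions remain. For a general family we have not shown that the density $D$ in the multiplier is unique. For $L>z$ we have shown only that the reduction to one drift can fail, and have not settled existence or uniqueness of the optimum in general. Our method also does not cover trading constraints, or drifts that depend on the noise. In the latter case the densities need not be convex in the observations.

\end{document}
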